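# SAMPLE SIZE THRESHOLDS FOR DIMENSION REDUCTION TRANSFORMATIONS IN NORMAL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample size $n$ needed to estimate a linear dimension reduction transformation is determined for $k$ normal classes in $\mathbb R^p$ whose dimension matrix has rank at most $s$, where $s$ is fixed and $p\ge 3s$. No eigenvalue or separation conditions are imposed. With known prior probabilities, the loss in Bayes error can be made to vanish uniformly if, and only if, $n$ grows faster than $p+(pk^s)^{1/(s+1)}$. With unknown priors and $s\ge2$, the threshold is $p+(pk^{2s})^{1/(2s+1)}$. It drops to $p+(pk)^{1/2}$ when the priors are known and the covariance matrices are within a fixed factor of each other. The lower bounds hold even if $p/3$ coordinates are retained. The thresholds are attained by a minimum distance algorithm, whose computational cost is not addressed. The usual estimator, based on the sample dimension matrix, fails to be uniformly consistent already for $s=1$ and $k=3$.

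AMS subject classifications: 62H30, 62C20

Key words and phrases: Bayes error, heteroscedastic normal model, incidental parameters, minimax lower bound, uniform consistency.

## 1. INTRODUCTION: ESTIMATED TRANSFORMATIONS AND THEIR LOSS

Suppose that a feature vector $\mathbf x\in\mathbb R^p$ is used to predict a class label $\mathbf g\in\{1,\dots,k\}$. Velilla and Hernández (2001) call an invertible map a dimension reduction transformation (d.r.t.) when a proper subset of its coordinates suffices to attain the Bayes error $L^*$. For normal classes, they estimate a linear d.r.t. from the dimension matrix of Schott (1993), and prove that the resulting rule is consistent at each fixed parameter value. This paper determines when such a conclusion can hold uniformly in the parameters, for any estimator, with $p$ and $k$ allowed to grow. The present section fixes the model and states the main result.

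Let $\pi_i=P[\mathbf g=i]>0$, and let the $i$th class have distribution $P_i=N_p(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$, with $\boldsymbol\Sigma_i$ positive definite. The $P_i$ need not be distinct. Put $\boldsymbol\mu=\sum_i\pi_i\boldsymbol\mu_i$ and $\boldsymbol\Sigma=\sum_i\pi_i\boldsymbol\Sigma_i$. The dimension matrix is $\mathcal D=\boldsymbol\Sigma^{-1/2}\mathbf B\boldsymbol\Sigma^{-1/2}$, where

$$\mathbf B=\sum_{i=1}^k\pi_i\left[(\boldsymbol\mu_i-\boldsymbol\mu)(\boldsymbol\mu_i-\boldsymbol\mu)'+(\boldsymbol\Sigma_i-\boldsymbol\Sigma)\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma_i-\boldsymbol\Sigma)\right].\tag{1}$$

Write $\mathcal M_s$ for the set of all such problems with $\operatorname{rank}(\mathcal D)\le s$. The following description of $\mathcal M_s$ is known.

**Proposition 1** *A problem belongs to $\mathcal M_s$ if, and only if, there is an invertible affine map $\mathbf x\mapsto(\mathbf y,\mathbf z)\in\mathbb R^s\times\mathbb R^{p-s}$ such that*

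$$(\mathbf y,\mathbf z)\mid\mathbf g=i\ \sim\ N_s(\mathbf m_i,\mathbf Q_i)\otimes N_{p-s}(\mathbf 0,\mathbf I),\qquad i=1,\dots,k.\tag{2}$$

*In that case, the Bayes error based on $\mathbf y$ is $L^*$.*

**Proof.** Necessity and the last assertion follow from formula (52) and theorem 8 of Velilla and Hernández (2001). Conversely, in the coordinates of (2), $\mathcal D$ vanishes outside its leading $s\times s$ block. An invertible affine map changes $\mathcal D$ only by an orthogonal conjugation. ■

For a $p\times r$ matrix $\mathbf A$, let $L(\mathbf A)\ge L^*$ be the Bayes error based on $\mathbf A'\mathbf x$. The difference $L(\mathbf A)-L^*$ is the part of the error that no rule applied after the reduction can recover.

**Definition 2** *The minimax loss with unknown priors is*

$$R^U=\inf_{\widehat{\mathbf A}}\ \sup_{\mathcal M_s}\ E\,[L(\widehat{\mathbf A})-L^*],$$

*where $\widehat{\mathbf A}$ ranges over all, possibly randomized, $p\times r$ matrices computed from $n$ i.i.d. copies of $(\mathbf x,\mathbf g)$. The minimax loss with known priors, $R^K$, is defined by allowing $\widehat{\mathbf A}$ to depend also on $\pi_1,\dots,\pi_k$.*

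For $\alpha>0$, put

$$\rho_\alpha=\frac pn\max\left\{1,\frac kn\right\}^{\alpha}.\tag{3}$$

Then $\rho_\alpha\to0$ if, and only if, $n/[p+(pk^\alpha)^{1/(\alpha+1)}]\to\infty$. Throughout, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line.

**Theorem 3** *Let $n\ge1$, $k\ge2$ and $1\le s\le r\le p/3$.*

*i) With known priors,*
$$c\min\{1,\rho_s\}\le R^K\le C\rho_s^{1/(2s+14)}.$$
*The lower bound holds already for equal priors.*

*ii) With unknown priors and $s\ge2$,*
$$c\min\{1,\rho_{2s}\}\le R^U\le C\rho_{2s}^{1/(2s+14)}.$$
*The upper bound holds also for $s=1$.*

*iii) Fix $s$ and $\kappa\ge1$, and restrict $\mathcal M_s$ by requiring that $\kappa\boldsymbol\Sigma_j-\boldsymbol\Sigma_i$ be positive semidefinite for all $i,j$. Along any sequence of values of $(n,p,k,r)$, the restricted minimax loss with known priors tends to zero if, and only if, $\rho_1\to0$.*

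For fixed $p$ and $s$, the three thresholds are therefore $k^{s/(s+1)}$, $k^{2s/(2s+1)}$ and $k^{1/2}$. All are of smaller order than $k$, so a d.r.t. can be estimated when most classes have never been observed.

A discriminant rule cannot be estimated from so few observations. To see this, assign the labels by a uniform random permutation to $k$ equally likely normal populations with identity covariance matrix and distant collinear means. Then $L^*$ is arbitrarily small. At most $n$ labels occur in the sample, so every sample rule is correct with average probability at most $(n+1)/k$.

Section 2 proves the lower bounds. Section 3 shows that blocks of $s+1$ observations from a common class suffice to check a proposed reduction. Section 4 derives the upper bounds and examines the estimator based on (1). Related work is discussed in section 5.

## 2. LOWER BOUNDS

### 2.1 A common construction

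Write $\mathbf x=(\mathbf w',x_0,\mathbf z')'$, with $\mathbf w\in\mathbb R^{d-1}$, $x_0\in\mathbb R$, $\mathbf z\in\mathbb R^q$ and $q=p-d$. The integer $d\ge1$ will be $s$ or $s-1$, so that $q\ge2p/3$ and $r\le q/2$. Put $\mathbf h=(1,\mathbf w')'$.

Arrange the classes in $J=\lfloor k/2\rfloor$ pairs, whose two members carry the signs $e=1$ and $e=-1$. If $k$ is odd, the remaining class stands alone, with $e=1$. The pairs and this single class will be called *families*. In family $j$,

$$x_0=K\boldsymbol\beta_j'\mathbf h+\varepsilon,\tag{4}$$

where $K$ is large, $(\mathbf w,\mathbf z,u)$ is a standard normal vector with $u$ scalar, and $\varepsilon$ is a class dependent affine function of $(\mathbf z,u)$. This function involves a unit vector $\boldsymbol\theta\in\mathbb R^q$ and does not involve $K$.

The supremum in definition 2 will be bounded below by an average over the parameters. The vector $\boldsymbol\theta$ is drawn uniformly from the sphere, and the $\boldsymbol\beta_j$ are drawn independently from $N_d(\mathbf 0,\mathbf I)$.

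Given $\mathbf A$, let $\mathbf P$ be the orthogonal projection of $\mathbb R^q$ onto the column space of the last $q$ rows of $\mathbf A$. Then $\operatorname{rank}(\mathbf P)\le q/2$, and $\mathbf A'\mathbf x$ is a function of $(\mathbf w,x_0,\mathbf{Pz})$. Let $\ell(\mathbf P)$ be the Bayes error when both this vector and the family are observed. Clearly $L(\mathbf A)\ge\ell(\mathbf P)$.

The family can be guessed from $\mathbf x$ by minimizing $|x_0-K\boldsymbol\beta_j'\mathbf h|$ in $j$. Let $\zeta_K$ be the probability, given the parameters, that this guess is wrong. Then $L^*\le\ell(\mathbf I)+\zeta_K$. Since the numbers $\boldsymbol\beta_j'\mathbf h$ are a.s. distinct,

$$L(\mathbf A)-L^*\ge\ell(\mathbf P)-\ell(\mathbf I)-\zeta_K,\qquad \lim_{K\to\infty}E\zeta_K=0.\tag{5}$$

Two auxiliary results are needed. Kullback–Leibler divergence is denoted by $KL$.

**Lemma 4** *Suppose that, given $\boldsymbol\theta$, the data have law $G_{\boldsymbol\theta}$, and that $E\,KL(G_{\boldsymbol\theta}\|G_0)\le q/100$ for a law $G_0$ free of $\boldsymbol\theta$. Then any orthogonal projection $\mathbf P$ of rank at most $q/2$ computed from the data satisfies $E\|\mathbf P\boldsymbol\theta\|^2\le0.66$.*

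**Proof.** For fixed $\mathbf P$, the product of $\|\mathbf P\boldsymbol\theta\|^2$ and an independent $\chi^2_q$ variable is chi-squared with $\operatorname{rank}(\mathbf P)$ degrees of freedom. By Jensen's inequality,

$$E\exp(q\|\mathbf P\boldsymbol\theta\|^2/8)\le(4/3)^{q/4}.$$

Apply the entropy inequality $E_Gf\le KL(G\|G')+\log E_{G'}\exp f$. Take for $G$ the joint law of $\boldsymbol\theta$ and the data, and for $G'$ the product of the uniform law and $G_0$. This gives $E\|\mathbf P\boldsymbol\theta\|^2\le0.08+2\log(4/3)<0.66$. ■

**Lemma 5** *Write (4), for $m$ observations of one family, as $K\mathbf H\boldsymbol\beta_j+\boldsymbol\varepsilon$, where $\mathbf H$ is $m\times d$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\mathbf H$, which a.s. has rank $\min\{m,d\}$. Consider the joint law of this response vector and all the underlying variables other than $\boldsymbol\beta_j$. Replacing the response by $K\mathbf H\boldsymbol\beta_j+(\mathbf I-\boldsymbol\Pi)\boldsymbol\varepsilon$ changes this law by $o(1)$ in total variation, as $K\to\infty$.*

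**Proof.** Condition on everything except $\boldsymbol\beta_j$, and write $\boldsymbol{\Pi\varepsilon}=\mathbf{Hb}$. The total variation distance between $N_d(\mathbf b,K^2\mathbf I)$ and $N_d(\mathbf 0,K^2\mathbf I)$ tends to zero. The result follows by dominated convergence. ■

### 2.2 Example with equal priors

Take $\pi_i=1/k$, $d=s$, $0<\delta\le1$ and

$$\varepsilon=\delta\,\boldsymbol\theta'\mathbf z+e+u.\tag{6}$$

Representation (2) holds with $\mathbf y=(\mathbf w',x_0-\delta\boldsymbol\theta'\mathbf z)'$, so the problem is in $\mathcal M_s$.

Define a modified experiment by generating with $\delta=0$ every family that has at most $s$ observations in the sample. For these families $\boldsymbol\Pi=\mathbf I$, so by lemma 5 both versions of the response are close in law to $K\mathbf H\boldsymbol\beta_j$. Families are independent given $\boldsymbol\theta$ and the labels. Hence the joint laws of $\boldsymbol\theta$ and the data in the two experiments differ by $o(1)$ in total variation, as $K\to\infty$.

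Let $G_{\boldsymbol\theta}$ be the law of the modified data, and $G_0$ the law obtained with $\delta=0$ in all families. Given the labels and the $\boldsymbol\beta_j$, each observation in a family with more than $s$ observations contributes $\delta^2/2$ to the divergence, and the others contribute nothing. A given observation shares its family with at least $s$ others with probability at most $\min\{1,2n/k\}^s$. By convexity of the divergence,

$$KL(G_{\boldsymbol\theta}\|G_0)\le\tfrac12\delta^2n\min\{1,2n/k\}^s\le2^{s-1}\delta^2p/\rho_s.$$

Choose $\delta^2=c\min\{1,\rho_s\}$, with $c$ so small that this is at most $q/100$. By lemma 4, for any given estimator and all large $K$, one has $E\|\mathbf P\boldsymbol\theta\|^2\le2/3$ in the original experiment.

Within a pair, the information on $e$ in $(\mathbf w,x_0,\mathbf{Pz})$ amounts to observing $e$ plus normal noise of variance $1+\delta^2(1-\|\mathbf P\boldsymbol\theta\|^2)$. The pairs have total probability at least $2/3$. Thus, with $\Phi$ the standard normal distribution function,

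$$\ell(\mathbf P)-\ell(\mathbf I)\ge\tfrac23\left\{\Phi\big(-[1+\delta^2(1-\|\mathbf P\boldsymbol\theta\|^2)]^{-1/2}\big)-\Phi(-1)\right\}\ge c\delta^2(1-\|\mathbf P\boldsymbol\theta\|^2).$$

Taking expectations in (5) and letting $K\to\infty$ proves the lower bound in part *i)* of theorem 3.

For $s=1$, all classes in this example have the same covariance matrix. Since $\mathcal M_1\subseteq\mathcal M_s$, necessity in part *iii)* follows as well.

### 2.3 Example with unknown priors

Let $s\ge2$. If $n>k/8000$, then $\rho_{2s}\le C\rho_s$, and the lower bound in part *ii)* follows from $R^U\ge R^K$. Assume therefore that

$$\lambda=100\,n/k\le1/80.$$

The idea is to conceal rare classes, which depend on $\boldsymbol\theta$, among frequent classes, which do not.

Each pair is independently declared *frequent* with probability $\lambda$, and *rare* otherwise. Fix $\delta>0$ with $\delta^2\le1/2$. A frequent pair has $(t_j,\delta_j)=(1,0)$, and a rare pair has $(t_j,\delta_j)=(\lambda,\delta)$. The single class, if present, has $(t_j,\delta_j)=(\lambda,0)$. With $t_+=\sum_jt_j$, family $j$ receives prior probability $t_j/t_+$, divided equally among its members.

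Take $d=s-1$ and

$$\varepsilon=\sigma_j\varepsilon^\circ,\qquad\varepsilon^\circ=e\,\delta_j\boldsymbol\theta'\mathbf z+(1-\delta_j^2)^{1/2}u.\tag{7}$$

The $\sigma_j$ are further independent parameters, with a fair random sign and $\log|\sigma_j|\sim N(0,\Lambda^2)$. Representation (2) holds with $\mathbf y=(\mathbf w',x_0,\boldsymbol\theta'\mathbf z)'$, which has $s$ coordinates.

Given the parameters, observe a Poisson number of terms, with mean $t_+$, of an i.i.d. sequence. The family sizes are then independent Poisson variables with means $t_j$. Apply the estimator to the first $n$ observations, and set $\mathbf P=\mathbf 0$ if there are fewer than $n$.

*Small families.* If a family has $m\le s-1$ observations, lemma 5 removes $\boldsymbol\varepsilon$ altogether. If $m=s$, then $\mathbf I-\boldsymbol\Pi=\mathbf{aa}'$ for a unit vector $\mathbf a$ depending on $\mathbf H$, and lemma 5 leaves the term $\sigma_j(\mathbf a'\boldsymbol\varepsilon^\circ)\mathbf a$. The factor $\mathbf a'\boldsymbol\varepsilon^\circ$ is a.s. nonzero and independent of $\sigma_j$.

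For fixed $b\ne0$, the total variation distance between the laws of $b\sigma_j$ and $\sigma_j$ tends to zero as $\Lambda\to\infty$. The response may therefore be replaced by $K\mathbf H\boldsymbol\beta_j+\sigma_j\mathbf a$, which involves neither $\delta_j$ nor $\boldsymbol\theta$. Consequently, generating all families of size at most $s$ with $\delta_j=0$ changes the joint law of $\boldsymbol\theta$ and the data arbitrarily little, if first $\Lambda$ and then $K$ are taken large.

*Information in the modified experiment.* Given $\boldsymbol\theta$, the families are independent, and the way in which they are interleaved in the sample carries no further information. The probabilities that a pair has size $m$ and is frequent, or has size $m$ and is rare, are respectively

$$f_m=\frac{\lambda\exp(-1)}{m!},\qquad r_m=\frac{(1-\lambda)\exp(-\lambda)\lambda^m}{m!}.$$

Let $G_{\boldsymbol\theta,m}$ and $G_{0,m}$ be the laws of $m$ labelled observations from a rare and from a frequent pair. The chi-squared divergence of a standard bivariate normal law with correlation $\pm\delta$ from the one with correlation zero is $(1-\delta^2)^{-1}-1$. Conditioning on $\boldsymbol\beta_j$, $\sigma_j$ and the labels, and using convexity,

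$$\chi^2(G_{\boldsymbol\theta,m}\|G_{0,m})\le(1-\delta^2)^{-m}-1\le m2^m\delta^2.$$

The chi-squared divergence of the modified data of one pair from their law under $\delta=0$ is then

$$\sum_{m>s}\frac{r_m^2}{f_m+r_m}\chi^2(G_{\boldsymbol\theta,m}\|G_{0,m})\le3\delta^2\sum_{m>s}\frac{\lambda^{2m-1}m2^m}{m!}\le C\delta^2\lambda^{2s+1}.$$

Since $KL\le\chi^2$, the Kullback–Leibler divergence for the whole sample is at most $Ck\delta^2\lambda^{2s+1}\le C\delta^2p/\rho_{2s}$. Choose $\delta^2=c\min\{1,\rho_{2s}\}$ so that lemma 4 applies. For large $\Lambda$ and $K$, it follows that $E\|\mathbf P\boldsymbol\theta\|^2\le2/3$ in the unmodified experiment.

*The loss.* Let $\Omega$ be the event that at least $n$ observations are drawn and at most $40J\lambda$ pairs are frequent. Since $t_+\ge J\lambda\ge33n$, the inequalities of Chebyshev and Markov give $P(\Omega^c)\le1/30+1/40$. On $\Omega$, at least $J/2$ pairs are rare and $t_+\le42J\lambda$, so the rare pairs have total prior probability at least $1/84$.

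Within a rare pair, classification from $(\mathbf w,x_0,\mathbf{Pz})$ amounts to deciding between standard bivariate normal laws with correlations $\pm\delta\|\mathbf P\boldsymbol\theta\|$. The Bayes error of this problem is $1/2-\pi^{-1}\arcsin(\delta\|\mathbf P\boldsymbol\theta\|)$. Hence, on $\Omega$,

$$\ell(\mathbf P)-\ell(\mathbf I)\ge\frac{\arcsin\delta-\arcsin(\delta\|\mathbf P\boldsymbol\theta\|)}{84\pi}\ge\frac{\delta(1-\|\mathbf P\boldsymbol\theta\|^2)}{168\pi}.$$

Moreover,

$$E[(1-\|\mathbf P\boldsymbol\theta\|^2)I_\Omega]\ge\tfrac13-\tfrac1{30}-\tfrac1{40}>\tfrac14.$$

The loss is nonnegative outside $\Omega$, so letting $K\to\infty$ in (5) yields $R^U\ge c\delta\ge c\delta^2$. This is the lower bound in part *ii)*.

## 3. A SUFFICIENT CONDITION IN TERMS OF BLOCKS

Fix a problem in $\mathcal M_s$. A *candidate* is a second collection of normal laws $\widehat P_1,\dots,\widehat P_k$, together with affine coordinates $(\widehat{\mathbf y},\widehat{\mathbf z})$ in which they have the form (2). Write $\widehat{\mathbf y}=\widehat{\mathbf A}'\mathbf x+\text{constant}$. This section bounds $L(\widehat{\mathbf A})-L^*$ for a fixed candidate. The symbols $E_i$ and $Var_i$ refer to the true law $P_i$.

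### 3.1 Exceptional classes

A rotation of $\widehat{\mathbf z}$ preserves the form (2). The true $\mathbf y$ has $s$ coordinates, so the rotation can be chosen to make $\mathbf y$ a function of $\widehat{\mathbf y}$ and $\widehat{\mathbf z}^\circ=(\widehat z_1,\dots,\widehat z_s)'$. With this choice, define for $l\le s$

$$a_{il}=E_i\widehat z_l,\qquad\tau_{il}=Var_i(\widehat z_l),\qquad\omega_{il}=1/Var_i(\widehat z_l\mid\widehat{\mathbf y},\ \widehat z_j,\ j\ne l).$$

Under the candidate laws, these quantities would equal $0$, $1$ and $1$. For $0<\eta\le1$, the $3s$ *exceptional sets* are

$$\{i:a_{il}^2>\eta\},\qquad\{i:\tau_{il}>1+\eta\},\qquad\{i:\omega_{il}>1+\eta\},\qquad l=1,\dots,s.\tag{8}$$

Write $\pi(S)=\sum_{i\in S}\pi_i$.

**Lemma 6** *With the sum taken over the sets in (8),*
$$L(\widehat{\mathbf A})-L^*\le(s\eta)^{1/2}+\sum_S\pi(S).$$

**Proof.** The Bayes error based on $(\widehat{\mathbf y},\widehat{\mathbf z}^\circ)$ is $L^*$. In a rule that attains it, replace $\widehat{\mathbf z}^\circ$ by an independent $N_s(\mathbf 0,\mathbf I)$ vector. The result is a randomized rule based on $\widehat{\mathbf y}$, so its error is at least $L(\widehat{\mathbf A})$.

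In class $i$, the Kullback–Leibler divergence of the original input from the new one is

$$\tfrac12\left[E_i\|\widehat{\mathbf z}^\circ\|^2-s-\log\det Var_i(\widehat{\mathbf z}^\circ\mid\widehat{\mathbf y})\right]\le\tfrac12\sum_{l=1}^s(a_{il}^2+\tau_{il}-1+\log\omega_{il}).$$

The inequality holds because the determinant is a product of successive conditional variances, and further conditioning decreases each of them. If $i$ is in no exceptional set, the bound is at most $3s\eta/2$. By Pinsker's inequality, the error in such a class increases by at most $(s\eta)^{1/2}$. ■

Let $\mathcal H$ be the family of subsets of $\{1,\dots,k\}$ on which some affine function of $(\mathbf m_i,\mathbf m_i\mathbf m_i',\mathbf Q_i,\mathbf Q_i^{-1})$ is positive. This family depends only on the true problem. Its Vapnik–Chervonenkis (VC) dimension is at most $4s^2+1$.

### 3.2 Statistics of a block

A *block* is a list $\mathbf x_1,\dots,\mathbf x_{s+1}$ of independent observations from one class. Let $\mathbf t\in\mathbb R^p$, and let $\mathbf F$ be a $p\times(s-1)$ matrix of full column rank, absent when $s=1$. Let $\mathbf X$ be the $(s+1)\times s$ matrix with rows $(1,\mathbf x_j'\mathbf F)$, and define

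$$T_{\mathbf F,\mathbf t}=\frac{\det\left[\mathbf X\mid(\mathbf t'\mathbf x_1,\dots,\mathbf t'\mathbf x_{s+1})'\right]}{\det(\mathbf X'\mathbf X)^{1/2}},\tag{9}$$

with value zero if the denominator vanishes.

Expansion along the last column expresses (9) as a linear combination of the $\mathbf t'\mathbf x_j$. The coefficient vector depends only on $\mathbf X$, is orthogonal to its columns, and has unit length by the Cauchy–Binet formula. Thus (9) is the single residual in the regression of $\mathbf t'\mathbf x$ on $\mathbf F'\mathbf x$ and a constant. Under any nonsingular normal law,

$$T_{\mathbf F,\mathbf t}\sim N\big(0,Var(\mathbf t'\mathbf x\mid\mathbf F'\mathbf x)\big).\tag{10}$$

Let $\mathcal C$ be the countable family of events

$$\{\mathbf t'\mathbf x_1\le u\},\qquad\{\mathbf t'(\mathbf x_1-\mathbf x_2)\le u\},\qquad\{T_{\mathbf F,\mathbf t}\le u\},\tag{11}$$

with rational $\mathbf F$, $\mathbf t$ and $u$. For masses $M_1,\dots,M_k\ge0$, put $M(S)=\sum_{i\in S}M_i$ and

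$$D=\sup_{B\in\mathcal C}\Big|\sum_iM_i\big[P_i^{\otimes(s+1)}(B)-\widehat P_i^{\otimes(s+1)}(B)\big]\Big|.$$

The next bound is linear in $D$ and does not involve the total mass. This matters when the priors are unknown, because the classes of interest may then supply a vanishing fraction of the blocks.

**Theorem 7** *Every exceptional set $S$ belongs to $\mathcal H$ and satisfies $M(S)\le CD/\eta^3$.*

**Proof.** Let $T$ be one of the statistics in (11), and let $\psi$ be a smooth function with integrable derivative. Integration by parts gives

$$\Big|\sum_iM_i[E_i\psi(T)-\widehat E_i\psi(T)]\Big|\le D\int|\psi'|.\tag{12}$$

The law of $T$ is weakly continuous in $(\mathbf F,\mathbf t)$, so (12) holds for real parameters too.

Put $\gamma(V)=(1+V)^{-1/2}$. For $T\sim N(0,V)$,

$$E\exp(-T^2/2)=\gamma(V),\qquad E[(1-T^2)\exp(-T^2/2)]=\gamma(V)^3.$$

These two functions of $T$ have total variation at most $2$ and $4$. Convolution with the $N(0,1)$ density does not increase total variation, and replaces $V$ by $1+V$ on the right. For $\gamma_0\in[0,1]$, define

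$$f(V)=\gamma(V)^3-3\gamma_0^2\gamma(V).$$

If a centered statistic in (11) has variances $V_i$ under the true laws and $\widehat V_i$ under the candidate, (12) gives

$$\Big|\sum_iM_i[f(j+V_i)-f(j+\widehat V_i)]\Big|\le10D,\qquad j=0,1.\tag{13}$$

Also, if $\gamma(W)$ lies between $\gamma_0$ and $\gamma(V)$, then

$$f(V)-f(W)=\int_{\gamma(W)}^{\gamma(V)}3(x^2-\gamma_0^2)\,dx\ge|\gamma(V)-\gamma(W)|^3,\tag{14}$$

since $|x^2-\gamma_0^2|\ge(x-\gamma_0)^2\ge(x-\gamma(W))^2$ on the range of integration.

Fix $l$ and drop it from the subscripts. Only means and conditional variances of affine forms are used from here on, so take $\mathbf x=(\mathbf y,\mathbf z)$ as in (2). Write $\widehat z_l=\mathbf b'\mathbf x-b_0$. Let $\mathbf v$ be the coefficient vector of $\widehat z_l$ when $\mathbf x$ is expressed in the candidate coordinates. Then $\mathbf b'\mathbf v=1$. Under every $\widehat P_i$, the variable $\widehat z_l$ is standard normal and independent of the collection of linear forms that vanish at $\mathbf v$. Under the true laws,

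$$a_i=\mathbf b_y'\mathbf m_i-b_0,\qquad\tau_i=\mathbf b_y'\mathbf Q_i\mathbf b_y+\|\mathbf b_z\|^2,\qquad\omega_i=\mathbf v'\boldsymbol\Sigma_i^{-1}\mathbf v=\mathbf v_y'\mathbf Q_i^{-1}\mathbf v_y+\|\mathbf v_z\|^2.$$

These expressions show that the three sets belong to $\mathcal H$. Their masses are now bounded in turn.

*The variances.* The statistic $\mathbf b'(\mathbf x_1-\mathbf x_2)/\sqrt2$ has true variance $\tau_i$ and candidate variance one. By (13) and (14) with $\gamma_0=\gamma(1)$,

$$\sum_iM_i|\gamma(\tau_i)-\gamma(1)|^3\le10D.$$

Since $\gamma(1)-\gamma(1+\eta)\ge c\eta$, it follows that $M\{\tau_i>1+\eta\}\le CD/\eta^3$.

*The means.* Apply (12) to the expectation of $\exp(-T^2/2)$, first with $T=\mathbf b'(\mathbf x_1-\mathbf x_2)/\sqrt2$ and then with $T=\mathbf b'\mathbf x_1-b_0$. The candidate expectations are equal. Subtracting,

$$\sum_iM_i\,\gamma(\tau_i)\left[1-\exp\left(-\frac{a_i^2}{2(1+\tau_i)}\right)\right]\le4D.$$

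All terms are nonnegative, and those with $a_i^2>\eta$ and $\tau_i\le2$ are at least $c\eta M_i$. The mass of $\{\tau_i>2\}$ has just been bounded. Therefore $M\{a_i^2>\eta\}\le CD/\eta^3$.

*The conditional variances.* Write $\mathbf v_y=\|\mathbf v_y\|\mathbf e$, where $\mathbf e\in\mathbb R^s$ is a unit vector, arbitrary if $\mathbf v_y=\mathbf 0$. Choose $\mathbf F$ so that $\mathbf F'\mathbf x$ lists the coordinates of $\mathbf y$ orthogonal to $\mathbf e$. Then $\mathbf F'\mathbf v=\mathbf 0$. Put $\sigma_i^2=1/(\mathbf e'\mathbf Q_i^{-1}\mathbf e)$. For every $\mathbf t$,

$$V_i(\mathbf t):=Var_i(\mathbf t'\mathbf x\mid\mathbf F'\mathbf x)=(\mathbf t_y'\mathbf e)^2\sigma_i^2+\|\mathbf t_z\|^2.\tag{15}$$

Thus, after conditioning on $s-1$ coordinates, all these variances depend on the class through the single number $\sigma_i^2$.

Suppose that $S=\{\omega_i>1+\eta\}$ is nonempty. Let $j\in S$ have the largest $\sigma_j^2$, and take

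$$\mathbf t_y=\frac{\mathbf v_y}{\sigma_j^2\omega_j},\qquad\mathbf t_z=\frac{\mathbf v_z}{\omega_j}.$$

Then $\mathbf t'\mathbf v=1$ and $V_j(\mathbf t)=1/\omega_j$. Set $V_i=V_i(\mathbf t)$ and $W_i=1+V_i(\mathbf t-\mathbf b)$. By (15),

$$V_i<(1+\eta)^{-1}<1\le W_i,\qquad i\in S.\tag{16}$$

Under the candidate, $\mathbf b'\mathbf x$ has unit variance and is independent of the pair $((\mathbf t-\mathbf b)'\mathbf x,\mathbf F'\mathbf x)$. Hence $\widehat V_i(\mathbf t)=1+\widehat V_i(\mathbf t-\mathbf b)$ for every $i$. By (10) and two applications of (13), for every $\gamma_0\in[0,1]$,

$$\Big|\sum_iM_i[f(V_i)-f(W_i)]\Big|\le20D.\tag{17}$$

It remains to choose $\gamma_0$ so that there is no cancellation in (17). By (15), $V_i$ and $W_i$ are the values at $\sigma_i^2$ of two fixed, nonnegative, nondecreasing affine functions.

If the difference of these functions does not change sign on $(0,\infty)$, take $\gamma_0=0$. Otherwise they cross at a common value $V_0$. The function with the smaller slope then lies everywhere between $V_0$ and the other function, and one takes $\gamma_0=\gamma(V_0)$. In both cases, (14) shows that all terms in (17) have the same sign, and that

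$$\sum_iM_i|\gamma(V_i)-\gamma(W_i)|^3\le20D.$$

By (16), $\gamma(V_i)-\gamma(W_i)\ge c\eta$ on $S$. Thus $M(S)\le CD/\eta^3$. ■

## 4. A UNIFORMLY CONSISTENT DIMENSION REDUCTION ALGORITHM

### 4.1 The algorithm and its loss

Theorem 7 suggests fitting a candidate to the blocks present in the sample. The procedure has three steps.

- **Step *i)*** Draw an independent Poisson variable $n'$ with mean $n/2$. If $n'>n$, return an arbitrary matrix. Otherwise keep the first $n'$ observations. From the $n_i$ observations of class $i$, form $N_i=\lfloor n_i/(s+1)\rfloor$ disjoint blocks $X_{i1},\dots,X_{iN_i}$, in order of appearance.

- **Step *ii)*** Give each block of class $i$ the weight
$$w_i=\begin{cases}\min\{1,n(\pi_i+1/k)\}^{-s},&\text{known priors},\\ \min\{1,n/k\}^{-s},&\text{unknown priors}.\end{cases}\tag{18}$$

- **Step *iii)*** Enumerate the candidates whose affine map, means and covariance matrices in (2) are rational. Select the first one for which
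$$\sup_{B\in\mathcal C}\Big|\sum_iw_i\sum_{j=1}^{N_i}\big[I_B(X_{ij})-\widehat P_i^{\otimes(s+1)}(B)\big]\Big|\tag{19}$$
is within one of its infimum over these candidates. Return its matrix $\widehat{\mathbf A}$, completed with zero columns if $r>s$.

**Proof of the upper bounds in theorem 3 *i)* and *ii)*.** Put $\alpha=s$ for known priors and $\alpha=2s$ for unknown priors. One may assume $\rho_\alpha\le1$. Since $P[n'>n]\le2/n\le2\rho_\alpha$, it suffices to analyze the procedure as if $n'$ observations were always available.

The $n_i$ are then independent Poisson variables with means $\nu_i=n\pi_i/2$. Put $\phi_i=\nu_i\min\{1,\nu_i\}^s$. By appendix 6.1,

$$c\phi_i\le EN_i\le C\phi_i,\qquad Var(N_i)\le C\phi_i.\tag{20}$$

Both choices in (18) satisfy $w_i\le\max\{1,k/n\}^s$, and the first also satisfies $w_i\phi_i\le\nu_i$. In either case,

$$\sum_iw_i^2\phi_i\le n\max\{1,k/n\}^\alpha=n^2\rho_\alpha/p.\tag{21}$$

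Take $M_i=w_iN_i$. Let $\Delta$ be the value of (19) at the true laws, and put

$$\Gamma=\max_{S\in\mathcal H}\Big|\sum_{i\in S}(M_i-EM_i)\Big|,\qquad\xi=\frac{\Delta+\Gamma+1}{n}.$$

The true laws are limits in total variation of rational candidates. The selected candidate therefore has $D\le2\Delta+1$. By appendix 6.2,

$$E\xi\le C\rho_\alpha^{1/2}.\tag{22}$$

Next, the expected masses are compared with the priors. In any nonempty set $S$, the classes with $\pi_i\ge\pi(S)/(2k)$ carry probability at least $\pi(S)/2$. For these classes, $n(\pi_i+1/k)\le6\nu_i/\pi(S)$. It follows that $w_i\phi_i\ge[\pi(S)/6]^s\nu_i$ for the first choice in (18), and hence also for the second, which is larger. Thus

$$\sum_{i\in S}EM_i\ge c\,n\,\pi(S)^{s+1}\qquad\text{for all }S.\tag{23}$$

By theorem 7 and (23), every exceptional set of the selected candidate satisfies

$$c\,n\,\pi(S)^{s+1}\le M(S)+\Gamma\le Cn\xi/\eta^3.$$

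Lemma 6 now gives, for all $0<\eta\le1$,

$$L(\widehat{\mathbf A})-L^*\le C\left[\eta^{1/2}+(\xi/\eta^3)^{1/(s+1)}\right].$$

If $\xi\le1$, the choice $\eta=\xi^{2/(s+7)}$ bounds the loss by $C\xi^{1/(s+7)}$. The same bound is trivial for $\xi>1$. Jensen's inequality and (22) complete the proof. ■

### 4.2 Comparable covariance matrices

**Proof of sufficiency in theorem 3 *iii)*.** Run the algorithm with blocks of size two, the first two kinds of events in (11), and weights $w_i=\min\{1,n(\pi_i+1/k)\}^{-1}$. With $M_+=\sum_iM_i$, the preceding estimates become

$$E\xi\le C\rho_1^{1/2},\qquad EM_+\le Cn,\qquad\sum_{i\in S}EM_i\ge c\,n\,\pi(S)^2.\tag{24}$$

The only part of theorem 7 that used larger blocks was the bound for $S=\{\omega_i>1+\eta\}$. It is replaced as follows.

Choose the true coordinates so that $\mathbf Q_1=\mathbf I$. All eigenvalues of the $\boldsymbol\Sigma_i$ then lie in $[1/\kappa,\kappa]$. For $i\in S$, the vector $\mathbf t_i=\boldsymbol\Sigma_i^{-1}\mathbf v/\omega_i$ satisfies

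$$\mathbf t_i'\mathbf v=1,\qquad(\mathbf t_i'\boldsymbol\Sigma_i\mathbf t_i)^{1/2}=\omega_i^{-1/2}\le1-\eta/4.$$

These vectors have norm at most $\kappa^{1/2}$. They lie in a space of dimension at most $s+1$, because their $\mathbf z$ components are multiples of $\mathbf v_z$. A maximal $\eta/(8\kappa^{1/2})$-separated subset of them therefore has cardinality bounded in terms of $s$, $\kappa$ and $\eta$. Each $i\in S$ satisfies $\mathbf t'\boldsymbol\Sigma_i\mathbf t\le1-\eta/8$ for some $\mathbf t$ in this subset.

For such a $\mathbf t$, all candidate variances of $\mathbf t'\mathbf x$ are at least one, since $\mathbf t'\mathbf v=1$. A suitable multiple of the derivative of order $2j$ of $\exp(-x^2/2)$ has expectation $(1+V)^{-j-1/2}$ under $N(0,V)$. Applying (12) to this function and to $\mathbf t'(\mathbf x_1-\mathbf x_2)/\sqrt2$ gives

$$(2-\eta/8)^{-j-1/2}\,M\{i:\mathbf t'\boldsymbol\Sigma_i\mathbf t\le1-\eta/8\}\le2^{-j-1/2}M_++C_jD.$$

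Given $\epsilon>0$, take $j$ large and sum over the subset. This yields $M(S)\le\epsilon M_++C'D$, where $C'$ depends only on $s,\kappa,\eta,\epsilon$. By (24), if $\rho_1\to0$, then $E\pi(S)\to0$ uniformly for each of the exceptional sets. By lemma 6, the upper limit of the worst expected loss is at most $(s\eta)^{1/2}$. Since $\eta$ is arbitrary, the result follows. ■

### 4.3 The estimator based on the dimension matrix

Let $\widehat{\boldsymbol\Sigma}$, $\widehat{\mathbf B}$ and $\widehat{\mathcal D}$ be computed from the sample proportions, means and covariance matrices, omitting empty classes. For $s=1$, the reduction of Velilla and Hernández (2001) uses $\widehat{\mathbf a}=\widehat{\boldsymbol\Sigma}^{-1/2}\widehat{\mathbf u}$, where $\widehat{\mathbf u}$ is a leading eigenvector of $\widehat{\mathcal D}$. Their sample rule has conditional error at least $L(\widehat{\mathbf a})$. The next result shows that their consistency theorem has no uniform version, even for fixed $p$ and $k$.

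**Proposition 8** *Let $p\ge2$, $k\ge3$ and $n\ge p+k$, and let $n_k$ be binomial with parameters $n$ and $1/k$. Over the problems with equal priors and $\operatorname{rank}(\mathcal D)=1$,*

$$\sup E[L(\widehat{\mathbf a})-L^*]\ge\left(1-\frac2k\right)P[2\le n_k<n].$$

*The right hand side tends to $1-2/k$ as $n\to\infty$.*

**Proof.** Let $(u,\mathbf z)$ be standard normal. Put $\mathbf x=(i\delta+\delta^2u,\mathbf z')'$ in class $i<k$, and $\mathbf x=(u,\mathbf z')'$ in class $k$. Then $\operatorname{rank}(\mathcal D)=1$, and $L^*\to0$ as $\delta\to0$. Keep the labels and the normal variables of the sample fixed. The data converge to a limit in which the first coordinate vanishes outside class $k$.

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and condition on labels with $2\le n_k<n$. For the limiting data, it will be shown that, a.s., $\widehat{\boldsymbol\Sigma}$ is nonsingular and $\widehat{\mathbf B}\mathbf e_1$ is not a multiple of $\widehat{\boldsymbol\Sigma}\mathbf e_1$. These are nonvanishing conditions on rational functions of the free entries of the data, so one example is enough.

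The vectors of $\mathbb R^n$ that are centered within classes form a space of dimension at least $n-k\ge p$. Take the centered data columns to be orthonormal in this space, with the first supported on class $k$. Give class $k$ the sample mean $\mathbf e_1+\mathbf e_2$, and the other classes mean zero. Then $\widehat{\boldsymbol\Sigma}$ is a multiple of the identity, and the covariance terms in (1) map $\mathbf e_1$ to a multiple of itself. The mean terms map it to $\widehat\pi_k(1-\widehat\pi_k)(\mathbf e_1+\mathbf e_2)$. This is the required example.

For every $\delta$, the vector $\widehat{\mathbf B}\widehat{\mathbf a}$ is a multiple of $\widehat{\boldsymbol\Sigma}\widehat{\mathbf a}$. Hence, a.s., $\widehat{\mathbf a}/\|\widehat{\mathbf a}\|$ stays away from $\pm\mathbf e_1$ as $\delta\to0$. Along this unit direction, the first $k-1$ classes have a common variance bounded away from zero, and means that tend to zero. Therefore $\liminf_{\delta\to0} L(\widehat{\mathbf a})\ge(k-2)/k$. Fatou's lemma gives the result. ■

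## 5. FINAL COMMENTS

Estimation in model (2) has been studied by Schott (1993), Velilla and Hernández (2001) and, by maximum likelihood, Cook and Forzani (2009). High-dimensional projection methods for quadratic discrimination are given by Gaynanova and Wang (2019) and Wang and Wang (2026). These procedures start from the sample moments of each class. Theorem 3 concerns all estimators, and includes the range in which those moments are unavailable for most classes.

Closer to that range, two observations per group are known to suffice for recovering a common subspace in several models. See Hsing and Carroll (1992), Kong et al. (2020) and Duchi et al. (2022). Accuracy is measured there through a moment matrix or a subspace, and the guarantees depend on the scale or the eigenvalues of the problem. Part *iii)* of theorem 3 is in the same spirit. Parts *i)* and *ii)* show that, under loss in Bayes error and without eigenvalue conditions, the relevant block size is $s+1$. The rank of the dimension matrix thus enters the exponent of $k$. These two thresholds appear to be new.

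Several devices in the proofs are borrowed. The parameters of each family in (4) are incidental in the sense of Neyman and Scott (1948), and diffuse priors on a location–scale group belong to the classical Hunt–Stein argument. The use of residuals within a unit, and the difficulty that arises when a unit has no more observations than coefficients, are familiar from panel data (Chamberlain, 1992; Graham and Powell, 2012). Concealing rare categories among frequent ones comes from distribution testing (Batu et al., 2013; Valiant, 2011), and the calculation in subsection 2.3 follows the pattern of Diakonikolas and Kane (2016). Criterion (19) is a minimum distance criterion in the manner of Yatracos (1985).

Some questions remain open. The bounds locate the thresholds for uniform consistency, but they do not determine the rate at which the loss then decreases, nor its dependence on $s$. For $s=1$ and unknown priors, they show only that $\rho_1\to0$ is necessary and $\rho_2\to0$ is sufficient. Finally, no efficient method for minimizing (19) is provided.

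## 6. APPENDIX

### 6.1 Proof of (20)

Let $Z$ be Poisson with mean $\nu$. Put $m=s+1$ and $N=\lfloor Z/m\rfloor$.

If $\nu\le2m$, then $EN\ge P[Z=m]\ge\exp(-2m)\nu^m/m!$. If $\nu>2m$, then $EN\ge\nu/m-1\ge\nu/(2m)$. This proves the lower bound.

If $\nu\le1$, both $EN$ and $Var(N)$ are at most

$$EN^2\le\sum_{j\ge m}j^2\nu^j/j!\le C\nu^m.$$

If $\nu>1$, then $EN\le\nu$. Also, $|N-Z/m|\le1$ gives $Var(N)\le2\nu+2\le4\nu$. ■

### 6.2 Proof of (22)

Two published results are used.

*(a)* Let $\mathcal A$ be a countable family of sets with VC dimension at most $v$, where $v\ge1$. For fixed points $x_j$, real numbers $b_j$ and independent fair signs $\epsilon_j$,

$$E\sup_{A\in\mathcal A}\Big|\sum_j\epsilon_jb_jI_A(x_j)\Big|\le C_0\Big(v\sum_jb_j^2\Big)^{1/2},$$

with $C_0$ universal. This is the entropy integral bound combined with the covering bound for VC classes, for the probability measure with masses proportional to $b_j^2$ (van der Vaart and Wellner, 1996, corollary 2.2.8 and theorem 2.6.4).

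*(b)* Suppose that membership in a family of sets is given by a fixed Boolean formula in $h$ polynomial inequalities, each of degree at most $d$ in $m$ real parameters. Then the VC dimension is at most $C(h,d)\,m$ (Goldberg and Jerrum, 1995).

The last event in (11) is determined by the signs of four polynomials in $(\mathbf F,\mathbf t,u)$. They are $u$, $\det(\mathbf X'\mathbf X)$, the numerator of (9), and the square of this numerator minus $u^2\det(\mathbf X'\mathbf X)$. Their degrees are at most $2s$, and there are $ps+1$ parameters. The other events in (11) are half-spaces. By *(b)*, $\mathcal C$ has VC dimension at most $Cp$.

Given $n'$ and the labels, the blocks are independent. Symmetrization, *(a)* and Jensen's inequality give

$$E\Delta\le C\Big(p\sum_iw_i^2EN_i\Big)^{1/2}.$$

The variables $M_i-EM_i$ are independent and centered, so the same argument applied to $\mathcal H$ gives

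$$E\Gamma\le C\Big(\sum_iw_i^2Var(N_i)\Big)^{1/2}.$$

By (20) and (21), both bounds are at most $Cn\rho_\alpha^{1/2}$. Since also $1/n\le\rho_\alpha^{1/2}$, (22) follows. ■

## REFERENCES

[1] Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, **60**, article 4.

[2] Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, **60**, 567-596.

[3] Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *Journal of the American Statistical Association*, **104**, 197-208.

[4] Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 685-694.

[5] Duchi, J., Feldman, V., Hu, L. and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. *Advances in Neural Information Processing Systems*, **35**.

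[6] Gaynanova, I. and Wang, T. (2019). Sparse quadratic classification rules via linear dimension reduction. *Journal of Multivariate Analysis*, **169**, 278-299.

[7] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131-148.

[8] Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, **80**, 2105-2152.

[9] Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *The Annals of Statistics*, **20**, 1040-1061.

[10] Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *Proceedings of the 37th International Conference on Machine Learning*.

[11] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1-32.

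[12] Schott, J. R. (1993). Dimensionality reduction in quadratic discriminant analysis. *Computational Statistics and Data Analysis*, **16**, 161-174.

[13] Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, **40**, 1927-1968.

[14] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer Verlag.

[15] Velilla, S. and Hernández, A. (2001). Dimension reduction transformations in discriminant analysis. Working Paper 01-66, Statistics and Econometrics Series 14, Universidad Carlos III de Madrid.

[16] Wang, Y. and Wang, T. (2026). Multi-group quadratic discriminant analysis via projection. arXiv:2601.05415.

[17] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, **13**, 768-774.
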